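# THE COST OF GUIDANCE: IMPLICIT DDIM AND A THREE-QUARTERS LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) with weight $w$ makes the sampling flow about $w$ times stiffer. Coefficient repairs such as fitted CFG keep the DDIM update stable, but they still need order $w$ steps to follow that flow. We determine how many denoiser evaluations are necessary on ordered pairs: a Gaussian marginal with any log-concave likelihood, or a Gaussian class inside a location mixture. At large $w$ and per-coordinate accuracy $\varepsilon\in[w^{-1/2},1]$, the answer is $w^{3/4}\varepsilon^{-1/2}$, up to one factor $\log w$. Implicit DDIM with accelerated inner solves attains this cost seed by seed, independently of dimension, covariance spectrum and noise floor. The matching lower bound covers every adaptive randomized sampler whose denoisers have any fixed finite precision, even if only the output law must be correct. Centered Gaussian pairs cost at most $w^{1/2}$, up to logarithms, so the usual test model cannot reveal the exponent.

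## 1 Introduction

Strong classifier-free guidance [7] turns diffusion sampling into a stiff problem. The study of fitted CFG [1] makes this precise on commuting Gaussian pairs. It finds a band of coefficients that stabilize DDIM [19] on every mesh, and it proves error bounds that do not grow with the noise horizon. Those bounds do grow with $w$, and the number of steps grows as the noise floor falls. We ask what an accurate guided sample must cost, when any use of the two denoisers is allowed.

Every rule in the stabilization band needs order $w$ steps (Proposition 1). Chebyshev and Nesterov acceleration suggest that the best sampler should need order $\sqrt w$. This many evaluations do suffice on centered Gaussian pairs, up to logarithms and without commutativity (Corollary 1).

Neither exponent is correct once one of the two laws may be non-Gaussian. We keep the ordering assumption of [1], under which guidance contracts, and show that the optimal cost is $w^{3/4}\varepsilon^{-1/2}$ up to a logarithm (Theorem 1).

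The upper bound rests on a convexity property. In a moving frame, the negative log-classifier is convex in the state and the noise level *jointly* (Lemma 1). As a result, $N\asymp\sqrt w/\varepsilon$ implicit DDIM steps suffice. Each step is a convex problem with condition number about $w/N$, so the total cost is about $N\sqrt{w/N}=w^{3/4}\varepsilon^{-1/2}$.

The lower bound forces both factors at once. One low-variance feature of the class acts as a clock. Guidance drives it through $N$ windows, and each window hides a separate optimization problem that takes $\sqrt{w/N}$ evaluations to solve.

## 2 Guidance and query cost

**Setup and notation.** Let $\mu_{\rm c},\mu_{\rm u}$ be the class and marginal laws on $\mathbb R^d$. For $j\in\{{\rm c},{\rm u}\}$, let $p_j(\cdot,\sigma)$ be the density of $\mu_j*\mathcal N(0,\sigma^2I)$, with denoiser $D_j=x+\sigma^2\nabla\log p_j$. The guided flow is

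$$\frac{dX}{d\sigma}=\eta_w(X,\sigma),\qquad \eta_w=\frac{x-(1+w)D_{\rm c}+wD_{\rm u}}{\sigma},\qquad X(\sigma_0)=x_0. \tag{1}$$

Throughout, $w\ge2$ and $\sigma_0\ge1$ is fixed. We write $t=\sigma^2$, use $|x|$ for the Euclidean norm, and measure errors in the per-coordinate norm $\|x\|=|x|/\sqrt d$. The *classifier potential* is $G=\log(p_{\rm u}/p_{\rm c})$. It satisfies $t\nabla G=D_{\rm u}-D_{\rm c}$.

**Hypothesis 1 (Ordered pair).** One of the following holds, with $\Sigma\succeq0$ arbitrary.

- **(U)** $\mu_{\rm u}=\mathcal N(m,\Sigma)$, and $\mu_{\rm c}\propto e^{-f}\mu_{\rm u}$ for a convex $f:\mathbb R^d\to(-\infty,\infty]$, or $\mu_{\rm c}$ is a weak limit of such laws.
- **(C)** $\mu_{\rm c}=\mathcal N(m,\Sigma)$, and $\mu_{\rm u}=\nu*\mu_{\rm c}$ for a probability law $\nu$.

Case (U) includes linear measurements, convex constraints and logistic labels. Case (C) includes finite-label Gaussian mixtures with a common covariance. The model of [1] is case (C) with centered Gaussian laws and commuting covariances.

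**Hypothesis 2 (Scale).** For constants $K,\Lambda\ge1$, both laws have $\mathbb E\|X_{\rm data}\|^2\le K$, and

$$G(x,\sigma)\ge-Kd\,\bigl(1+\log_+(1/\sigma)\bigr),\qquad t\nabla^2G\preceq\Lambda I .$$

The lower bound on $G$ holds for every label of prior probability at least $e^{-Kd}$. The logarithm admits continuous conditions, such as the discriminative directions of [1]. Since $t\nabla^2G\preceq\nabla D_{\rm u}$, one can take $\Lambda=1$ whenever the marginal is log-concave, and in particular in case (U).

**Samplers.** A *query* names any $(x,\sigma)$ with $\sigma>0$ and returns both denoisers. Answers have *tolerance* $\rho$ if each is within $\rho(1+\|x\|)$ of the truth in the norm $\|\cdot\|$. A sampler may be randomized and adaptive, and computation between queries is free.

The target is the law of $X(0)=\lim_{\sigma\downarrow0}X(\sigma)$ for $x_0\sim\mathcal N(0,\sigma_0^2I)$. The limit exists by Theorem 2. Let $\mathsf Q(w,\varepsilon)$ be the least $q$ with the following property: for some $\rho>0$, in every dimension, some $q$-query sampler is within $\varepsilon$ of the target for all pairs satisfying both hypotheses and all answers of tolerance $\rho$. Distance is the Wasserstein distance $W_1$ for $\|\cdot\|$. The tolerance may be arbitrarily small as a function of $w$ and $\varepsilon$.

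**The cost of the band.** With $r_n=\sigma_{n+1}/\sigma_n$, the wider band of [1] consists of the updates

$$x_{n+1}=D_{\rm c}+r_n(x_n-D_{\rm c})+\alpha_n(D_{\rm u}-D_{\rm c}),\qquad -2r_n\le\alpha_n\le0. \tag{2}$$

It contains fitted CFG, the sign and residual caps, and a parameter range of CFG++ [4]. A final step with $r_n=0$ is allowed.

**Proposition 1 (Band rules have linear cost).** *There is $c=c(\sigma_0)>0$ such that any rule (2), with data-independent mesh and coefficients, needs at least $cw$ steps to reach accuracy $c$ on both pairs $\mu_{\rm c}=\mathcal N(0,aI)$, $\mu_{\rm u}=\mathcal N(0,I)$, $a\in\{1,1-1/w\}$.*

*Proof.* Put $A=t/(a+t)$ and $B=t/(1+t)$. A step multiplies the state by $(1-A)+rB+(r+\alpha)(A-B)\in[-1,1]$. The derivative of this factor in $a$ has modulus at most $2t/(a+t)^2\le1$. After $q$ steps, the two total factors therefore differ by at most $q/w$.

The exact factor is $(a/(a+\sigma_0^2))^{(1+w)/2}(1+\sigma_0^2)^{w/2}$. It equals $(1+\sigma_0^2)^{-1/2}$ at $a=1$, and at most $e^{-1/4}$ times that at $a=1-1/w$. Testing both output laws against $\|x\|$ gives the claim. □

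## 3 The three-quarters law

**Theorem 1 (Optimal cost of guidance).** *Fix $\sigma_0\ge1$, $K\ge9$ and $\Lambda\ge1$. There are constants $c,C,w_0>0$ such that, for $w\ge w_0$ and $w^{-1/2}\le\varepsilon\le1$,*

$$c\,\frac{w^{3/4}}{\sqrt\varepsilon}\;\le\;\mathsf Q(w,\varepsilon)\;\le\;C\,\frac{w^{3/4}}{\sqrt\varepsilon}\,\log w .$$

The two inequalities follow from Theorems 2 and 3.

Table 1: **Denoiser evaluations at fixed small accuracy.** Logarithms are omitted.

| Model | Samplers | Evaluations | Result |
|---|---|---|---|
| Commuting Gaussian pairs | Band rules (2) | at least $w$ | Proposition 1 |
| Centered ordered Gaussian pairs | Implicit DDIM | at most $w^{1/2}$ | Corollary 1 |
| Ordered pairs | Implicit DDIM | at most $w^{3/4}$ | Theorem 2 |
| Ordered pairs | All | at least $w^{3/4}$ | Theorem 3 |

### 3.1 Joint convexity in state and noise

Put $S_t=\Sigma+tI$, and use the negative score of the Gaussian member as the coordinate:

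$$\xi=S_t^{-1}(x-m),\qquad \mathcal G(\xi,t)=G(m+S_t\xi,\sqrt t).$$

**Lemma 1 (Joint convexity).** *In case (C), $\mathcal G$ is jointly convex in $(\xi,1/t)$ and nondecreasing in $t$. In case (U), $\mathcal G+\chi(t)$ is jointly convex in $(\xi,t)$, where $\chi(t)=\frac12\log\det(I+\Sigma/t)$.*

*Proof.* In case (C),

$$\mathcal G(\xi,t)=\log\int\exp\Bigl(\langle a,\xi\rangle-\tfrac12\langle a,S_t^{-1}a\rangle\Bigr)\,\nu(da). \tag{3}$$

Each eigenvalue of $S_t^{-1}$ is increasing and concave in $1/t$. The exponent is therefore jointly convex and nondecreasing in $t$. Hölder's inequality transfers convexity to $\mathcal G$.

In case (U), write $X_{\rm data}=m+\Sigma^{1/2}y$. Under $\mu_{\rm u}$ the posterior of $y$ is $\mathcal N(\Sigma^{1/2}\xi,(I+\Sigma/t)^{-1})$. Thus $e^{-\mathcal G-\chi}$ is a constant multiple of

$$\int\exp\Bigl(-f(m+\Sigma^{1/2}y)-\tfrac12|y-\Sigma^{1/2}\xi|^2-\tfrac1{2t}|\Sigma^{1/2}y-\Sigma\xi|^2\Bigr)\,dy .$$

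Since $|v|^2/t$ is jointly convex, the integrand is log-concave in $(y,\xi,t)$. Marginals of log-concave functions are log-concave [16]. Weak convergence of $\mu_{\rm c}$ gives pointwise convergence of $\mathcal G$, which preserves convexity. □

Set $\gamma=1+w$ in case (U) and $\gamma=w$ in case (C). Then

$$\eta_w=\sigma(\xi+\gamma\nabla G),\qquad 0\preceq\sigma\nabla\eta_w\preceq(1+\gamma\Lambda)I. \tag{4}$$

So $\eta_w$ is the gradient of a convex function, and the exact flow is nonexpansive as the noise decreases.

### 3.2 Implicit DDIM

DDIM evaluates $\eta_w$ at the old state. *Implicit DDIM* evaluates it at the new one:

$$x_n=x_{n-1}+(\sigma_n-\sigma_{n-1})\,\eta_w(x_n,\sigma_n). \tag{5}$$

By (4), $x_n$ minimizes a 1-strongly convex function whose gradient costs one query. The Jacobian of $x_{n-1}\mapsto x_n$ is symmetric with spectrum in $(0,1]$. The step is therefore nonexpansive and reverses no direction, at any step size.

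We split the noise range into dyadic blocks. A block from $\bar\sigma$ to $(1-T)\bar\sigma$, with $0<T\le\frac12$, uses the graded nodes

$$\sigma_n=\bar\sigma\,(1-Tn^2/N^2),\qquad 0\le n\le N. \tag{6}$$

Each step (5) is solved by a fixed number of iterations of Nesterov's method [14]. The sampler needs neither $m$ nor $\Sigma$, and it does not need to know which case holds.

**Theorem 2 (Sublinear cost, uniformly in the floor).** *Under Hypotheses 1 and 2, $X(0)$ exists and $\sup_\sigma\|X(\sigma)\|\le C\sqrt w\,(1+\|x_0\|)$. For every $0<\varepsilon\le1$ and every floor $\sigma_*\in[0,\sigma_0)$, implicit DDIM with at most $C\sqrt w/\varepsilon$ steps and*

$$C\Bigl(\frac{\sqrt\Lambda\,w^{3/4}}{\sqrt\varepsilon}+\frac{\sqrt w}{\varepsilon}\Bigr)\log\frac{w\Lambda}{\varepsilon} \tag{7}$$

*exact queries returns $\hat x$ satisfying, for every seed $x_0$,*

$$\|\hat x-X(\sigma_*)\|\le\varepsilon\,(1+\|x_0\|).$$

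*Here $C$ depends only on $K$ and $\sigma_0$. The same bound with $2\varepsilon$ holds for answers of some tolerance $\rho>0$ that is independent of the dimension and the pair.*

Taking expectations and rescaling $\varepsilon$ gives the upper bound in Theorem 1.

The proof shows that the flow has energy $E=O(w)$ per coordinate to spend. A half-order error estimate, $\sqrt{E/N}$, would then call for $N\asymp w$ steps. Joint convexity makes the local defects telescope and gives $\sqrt E/N$ instead. No bound on third derivatives is used, and the step count does not depend on $\Lambda$.

**Corollary 1 (Gaussian pairs are cheaper).** *For centered Gaussian pairs with $0\preceq\Sigma_{\rm c}\preceq\Sigma_{\rm u}$, commuting or not, the same accuracy is reached with $C(\sqrt{w/\varepsilon}+1/\varepsilon)\log^3(w/\varepsilon)$ exact queries, where $C=C(\sigma_0)$.*

### 3.3 A matching obstruction

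**Theorem 3 (Lower bound for all samplers).** *There are $c,w_0>0$, depending only on $\sigma_0$, with the following property. Let $w\ge w_0$, $w^{-1/2}\le\varepsilon\le1$ and $\rho>0$. In every sufficiently large dimension, each sampler with at most $c\,w^{3/4}\varepsilon^{-1/2}$ queries has $W_1$ error greater than $\varepsilon$ for some pair of type (U), with $K=9$ and $\Lambda=1$, and some answers of tolerance $\rho$. The sampler may be given $\mu_{\rm u}$.*

The hard likelihood is $e^{-df}$, where

$$f(\theta,y)=(\theta-1)^2+\max\Bigl\{0,\ \max_{i,j}\phi_{ij}\Bigr\},\qquad \phi_{ij}=\delta^2-(\theta-\theta_i)^2-\kappa y_{ij}-3j\kappa^2. \tag{8}$$

Here $\theta$ is a feature of marginal variance $1/(1+w)$, suitably rescaled, and the $y_{ij}$ are coordinates along hidden directions. The function is convex because each $(\theta-1)^2+\phi_{ij}$ is affine.

Guidance moves $\theta$ at speed of order one through about $1/\delta$ windows of width $\delta$. In window $i$ it has time to raise about $\sqrt{w\delta}$ coordinates $y_{ij}$. Together these displace the output by about $\delta\sqrt w$. The offsets $3j\kappa^2$ ensure that a query exposes only one new direction. Taking $\delta\asymp\varepsilon/\sqrt w$ gives the bound.

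## 4 Related work

Fitted CFG [1, 24] supplies the ordered model, the stabilization band and horizon-independent error bounds at fixed $w$. The requirement of floor-independent cost comes from asymptotic-preserving sampling [23]. DPM-Solver++ [12] and ERK-Guid [9] design solvers with guidance or stiffness in mind. Analyses of guided sampling treat Gaussian mixtures [22], support recovery [3] and trajectory geometry [2]. Unguided convergence theory, such as [10], has no parameter $w$. We know of no earlier sampler with a guarantee sublinear in $w$ on the present model, and no earlier matching lower bound.

Several tools are borrowed. Square-root savings on stiff problems go back to Runge–Kutta–Chebyshev methods [20]. Proximal steps with inner first-order solves are standard in optimization [11], and backward discretization has been used for unguided diffusion [5]. Lemma 3 adapts the optimal-order estimates for convex gradient flows of Rulla [17] and Nochetto, Savaré and Verdi [15] to a potential that is jointly convex in state and time. The term $w(w+1)|\nabla G|^2$ in Lemma 2 appears in the density formulas of [8, 18]. Within a single window, (8) is the Nemirovski–Yudin function [13]. Smoothing it to obtain smooth lower bounds follows [6], and hiding it by random rotation follows [21]. The new ingredients are the use of joint convexity for guidance and the clock that combines many such windows in one log-concave likelihood.

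## 5 Discussion and limitations

On ordered pairs, strong guidance can be followed at sublinear cost, down to zero noise. Reaching that cost requires leaving the stabilization band. The optimal exponent $3/4$ is a nonlinear effect that centered Gaussian tests do not show.

The two bounds differ by one logarithm. They concern absolute accuracy, and the log-relative contraction criterion of [1] is a different requirement. The lower bound uses a positive, though arbitrarily small, tolerance and a dimension that is large compared with $w$ and $1/\rho$. The upper bound uses ordering and one Gaussian member, and for widely separated mixtures $\Lambda$ is large. The results are asymptotic in $w$, and we make no claim about image quality with learned denoisers.

## References

[1] Anonymous. Fitted CFG: Stabilization bands and contraction matching. Under review, ICLR 2027.

[2] J.-F. Cai, Z. Su, and C. Wang. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947, 2026.

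[3] R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

[4] H. Chung, J. Kim, G. Y. Park, H. Nam, and J. C. Ye. CFG++: Manifold-constrained classifier free guidance for diffusion models. *ICLR*, 2025.

[5] Z. Fang, M. Díaz, S. Buchanan, and J. Sulam. Beyond scores: Proximal diffusion models. Preprint, 2025.

[6] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

[7] J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

[8] E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

[9] I. Kong, S. Lee, Y. Hong, and H. Kim. Error as signal: Stiffness-aware diffusion sampling via embedded Runge–Kutta guidance. *ICLR*, 2026.

[10] J. Liang, Z. Huang, and Y. Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982, 2025.

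[11] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[12] C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. *Machine Intelligence Research*, 22, 2025.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53, 2000.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[17] J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.*, 33, 1996.

[18] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.

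[19] J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

[20] P. J. van der Houwen and B. P. Sommeijer. On the internal stability of explicit, $m$-stage Runge–Kutta methods for large $m$-values. *ZAMM*, 60, 1980.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] Y. Wu, M. Chen, Z. Li, M. Wang, and Y. Wei. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. *ICML*, 2024.

[23] S. Zhang. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113, 2026.

[24] S. Zhang. Guidance breaks the fitted operator: A terminal-fitted repair for classifier-free guidance. arXiv:2607.07665, 2026.

**Organization.** Appendix A proves Theorem 2 and Corollary 1. Appendix B proves Theorem 3.

## A Upper-bound proofs

### A.1 Energy of the exact flow

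Both densities solve $\partial_tp=\frac12\Delta p$, so

$$\partial_tG=\tfrac12\Delta G+\tfrac12\langle\nabla G,\nabla\log p_{\rm u}+\nabla\log p_{\rm c}\rangle .$$

The Gaussian member has score $-\xi$. Hence

$$\partial_t\mathcal G=\partial_tG+\langle\xi,\nabla G\rangle=\tfrac12\Delta G\mp\tfrac12|\nabla G|^2, \tag{9}$$

with the upper sign in case (U). Spatial derivatives of $G$ are always taken in $x$.

**Lemma 2 (Energy decay).** *Let $Q=\frac12\langle x-m,S_t^{-1}(x-m)\rangle$. Along (1),*

$$\frac d{dt}(Q+\gamma G)=\frac\gamma2\Delta G+\frac{w(w+1)}2|\nabla G|^2\ge0. \tag{10}$$

*Proof.* By (4), $dX/dt=\frac12(\xi+\gamma\nabla G)$. This gives $dQ/dt=\frac\gamma2\langle\xi,\nabla G\rangle$. By (9),

$$\frac{dG}{dt}=\tfrac12\Delta G-\tfrac12\langle\xi,\nabla G\rangle+\tfrac12(\gamma\mp1)|\nabla G|^2 .$$

In both cases $\gamma(\gamma\mp1)=w(w+1)$, and $\Delta G\ge0$ by Lemma 1. □

### A.2 Implicit steps for a jointly convex potential

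**Lemma 3 (First-order error from energy alone).** *Fix $\beta\ge1$ and $E>0$, and assume the following on $\mathbb R^d\times[0,1]$.*

1. *$\Phi(z,s)\ge0$ is $C^1$ and jointly convex, with $\Phi(0,0)\le E$ and $\partial_s\Phi\le\beta(\Phi+E)$.*
2. *$A(s)$ is symmetric and $\beta$-Lipschitz in operator norm, with $\beta^{-1}I\preceq A\preceq\beta I$.*
3. *$F(z,s)$ is $\beta$-Lipschitz in $z$, with $|F|+|\partial_sF|\le\beta(|z|+\sqrt E)$.*
4. *The mesh $0=s_0<\dots<s_N=1$ has steps $h_n=s_n-s_{n-1}$ with $\beta^{-1}n/N^2\le h_n\le\beta n/N^2$ and $|h_{n+1}-h_n|\le\beta/N^2$.*

*Let $z(s)$ solve $Az'=F-\nabla_z\Phi$ with $z(0)=0$. Define $z_0=0$ and*

$$A(s_n)v_n=F(z_n,s_n)-\nabla_z\Phi(z_n,s_n),\qquad v_n=(z_n-z_{n-1})/h_n .$$

*For $N\ge N_0(\beta)$ the iterates are well defined, and with $C=C(\beta)$,*

$$\max_n|z_n|^2+\sum_nh_n|v_n|^2\le CE,\qquad |z_N-z(1)|^2\le CE/N^2 .$$

*Proof.* For small $h_n$ the equation for $z_n$ is continuous and strongly monotone, so it has a unique solution. A subscript $n$ denotes evaluation at $(z_n,s_n)$. Write $g_n=\nabla_z\Phi_n=F_n-A_nv_n$ and $\pi_n=\partial_s\Phi_n$.

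*Discrete energy.* By joint convexity,

$$\mathcal B_n:=\Phi_{n-1}-\Phi_n+h_n\bigl(\langle g_n,v_n\rangle+\pi_n\bigr)\ge0 .$$

Also $|z_n|^2-|z_{n-1}|^2\le2h_n\langle z_n,v_n\rangle$, and $\pi_n\le2\beta(\Phi_n+E)-|\pi_n|$. For $U_n=\Phi_n+|z_n|^2+E$, Young's inequality gives

$$U_n-U_{n-1}+h_n\Bigl(\frac{|v_n|^2}{2\beta}+|\pi_n|\Bigr)\le Ch_nU_n .$$

Since $h_n\le\beta/N_0$, the discrete Gronwall inequality yields

$$\max_nU_n+\sum_nh_n\bigl(|v_n|^2+|\pi_n|\bigr)\le CE. \tag{11}$$

*Telescoping the defects.* We have $\mathcal B_1\le\Phi_0+Ch_1U_1\le CE$. For $n\ge2$, the tangent plane at $(z_{n-1},s_{n-1})$ gives

$$\mathcal B_n/h_n\le\langle g_n-g_{n-1},v_n\rangle+\pi_n-\pi_{n-1}.$$

Use $|F_n-F_{n-1}|\le Ch_n(|v_n|+\sqrt E)$ and

$$2\langle A_{n-1}v_{n-1},v_n\rangle\le\langle A_{n-1}v_{n-1},v_{n-1}\rangle+\langle A_nv_n,v_n\rangle+\beta h_n|v_n|^2 .$$

With $J_n=\pi_n-\frac12\langle A_nv_n,v_n\rangle$, we obtain

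$$\mathcal B_n/h_n\le J_n-J_{n-1}+Ch_n(|v_n|^2+E).$$

Multiply by $h_n^2$ and sum by parts:

$$\sum_{n=2}^Nh_n^2(J_n-J_{n-1})=h_N^2J_N-h_2^2J_1-\sum_{n=2}^{N-1}(h_{n+1}^2-h_n^2)J_n .$$

Here $J_N\le\pi_N\le CE$. The mesh conditions give $h_2^2\le Ch_1/N^2$ and $|h_{n+1}^2-h_n^2|\le Ch_n/N^2$. By (11), $\sum_nh_n|J_n|\le CE$. Adding the term $h_1\mathcal B_1$, we conclude that

$$\sum_{n=1}^Nh_n\mathcal B_n\le CE/N^2. \tag{12}$$

*The error.* Let $\hat z$ interpolate the $z_n$ linearly, and put $e=z-\hat z$. On $(s_{n-1},s_n)$,

$$Ae'=F(z,s)-F(\hat z,s)+g_n-\nabla_z\Phi(z,s)+q,$$

where $q=F(\hat z,s)-F_n-(A-A_n)v_n$ satisfies $|q|\le Ch_n(|v_n|+\sqrt E)$.

Let $\Pi_n\le\Phi$ be the tangent plane of $\Phi$ at $(z_n,s_n)$, in both variables. Then

$$\langle g_n,e\rangle\le\Phi(z,s)-\Pi_n(\hat z,s),\qquad -\langle\nabla_z\Phi(z,s),e\rangle\le\Phi(\hat z,s)-\Phi(z,s).$$

The right sides add up to $(\Phi-\Pi_n)(\hat z(s),s)$. This function is convex in $s$, with endpoint values $\mathcal B_n$ and $0$, so it is at most $\mathcal B_n$. Therefore

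$$\frac d{ds}\langle Ae,e\rangle\le C|e|^2+2\mathcal B_n+|q|^2 .$$

Gronwall's inequality, (11) and (12) complete the proof. □

### A.3 One block

**Proposition 2 (Block error).** *Consider a block (6), and let $\bar\xi$ be the value of $\xi$ at $X(\bar\sigma)$. Suppose that, for a smooth $\varphi$, the function $H=\gamma(\mathcal G+\varphi(t))$ is nonnegative on the block and jointly convex in $(\xi,t)$ or in $(\xi,1/t)$. Suppose also that*

$$\bar\sigma^2|\bar\xi|^2+T\,H(\bar\xi,\bar\sigma^2)\le E,\qquad -t\,\partial_tH\le H+E .$$

*There are absolute constants $C,N_0$ such that, for $N\ge N_0$, the steps (5) started from $X(\bar\sigma)$ satisfy*

$$|x_N-X((1-T)\bar\sigma)|\le C\bar\sigma\sqrt E/N,\qquad \max_n|x_n-X(\bar\sigma)|\le C\bar\sigma\sqrt E .$$

*In particular, the exact flow moves by at most $C\bar\sigma\sqrt E$ across the block.*

*Proof.* Rescale space so that $\bar\sigma=1$. Let $t(s)$ run from $1$ to $(1-T)^2$ for $s\in[0,1]$, with $t$ or $1/t$ affine in $s$ according to the convexity assumed. Put $\omega=-t'/T$. Then $\omega$, $1/\omega$ and $\omega'$ are bounded by absolute constants.

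The nodes are $s_n=\psi(n^2/N^2)$, where $\psi$ is a diffeomorphism of $[0,1]$ with $\psi'$, $1/\psi'$ and $\psi''$ bounded by absolute constants. They satisfy condition 4 of Lemma 3.

Put $z=S_1(\xi-\bar\xi)$ and $P(s)=S_{t(s)}S_1^{-1}$, so that $\frac14I\preceq P\preceq I$. Differentiating $X=m+S_t\xi$ and using (4) gives

$$Pz'+t'\xi=\tfrac12t'(\xi+\gamma\nabla G). \tag{13}$$

Since $\nabla_z\mathcal G=P\nabla G$, this is the equation of Lemma 3 with

$$A=2P^2/\omega,\qquad F=TP(\bar\xi+S_1^{-1}z),\qquad \Phi=TH .$$

Conditions 1–3 hold with an absolute $\beta$, because $S_1^{-1}\preceq I$.

Let $z_n$ be the iterates of that lemma. Set $\xi_n=\bar\xi+S_1^{-1}z_n$ and $\tilde x_n=m+S_{t_n}\xi_n$. Then $\tilde x_n-X(1)=(t_n-1)\bar\xi+P_nz_n$, so both claimed bounds hold for $\tilde x_n$.

It remains to compare $\tilde x_n$ with (5). By definition,

$$\tilde x_n-\tilde x_{n-1}=h_nP_nv_n+(t_n-t_{n-1})\xi_{n-1}.$$

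The iterates satisfy (13) at $s_n$ with $v_n$ in place of $z'$. Also $\sigma_n(\sigma_n-\sigma_{n-1})=\frac12h_nt'(s_n)(1+O(h_n))$. Hence

$$(\sigma_n-\sigma_{n-1})\eta_w(\tilde x_n,\sigma_n)=h_n\bigl(P_nv_n+t'(s_n)\xi_n\bigr)(1+O(h_n)).$$

So $\tilde x_n$ satisfies (5) up to a defect of size $Ch_n^2(|v_n|+\sqrt E)$. By Cauchy–Schwarz and Lemma 3, these defects sum to at most $C\sqrt E/N$. The steps (5) are nonexpansive, so $|x_n-\tilde x_n|\le C\sqrt E/N$ for all $n$. □

### A.4 Proof of Theorem 2

Constants now depend on $K$ and $\sigma_0$. Put $R=1+\|x_0\|$.

*Block energies.* Block $j\ge0$ starts at $\bar\sigma=2^{-j}\sigma_0$ and has $T=\frac12$. If it contains the floor, reduce $T$ so that it ends there. On this block $G\ge-K(j+2)d$. Choose

$$\varphi=K(j+2)d\ \ \text{in case (C)},\qquad \varphi=K(j+2)d+\chi(t)-\chi(\bar\sigma^2)\ \ \text{in case (U)}.$$

Then $H\ge0$, since $\chi$ is nonincreasing, and $H$ is jointly convex by Lemma 1.

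In case (C), $-t\partial_tH\le0$. In case (U), $\nabla^2G\preceq I/t$ implies $\frac t2|\nabla G|^2\le G-\inf_xG$. Together with $-t\chi'\le d/2$ and (9), this gives $-t\partial_tH\le H+\gamma d/2$.

At the initial point $Q\le CdR^2$. The bound $p_{\rm u}\le(2\pi t)^{-d/2}$ and Jensen's inequality give

$$G(x_0,\sigma_0)\le\mathbb E_{\rm c}|x_0-X_{\rm data}|^2/(2\sigma_0^2)\le CdR^2 .$$

By Lemma 2, $Q+\gamma G\le CwdR^2$ at all lower noise levels. Since $t|\xi|^2\le2Q$, Proposition 2 applies with

$$E_j=Cw(j+1)dR^2 .$$

The exact flow thus moves by at most $C2^{-j}\sqrt{w(j+1)}\,R$ in the norm $\|\cdot\|$, across block $j$ or any initial part of it. These bounds are summable, which proves the first assertion.

*The mesh.* Let $J$ be the least integer with $2^{-J/2}\sqrt w\le c\varepsilon$, for a small $c$. Stop after block $J-1$, or at the floor if it comes first. The remaining exact motion is at most $\varepsilon R/3$.

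In block $j<J$ use $N_j=\lceil C'2^{-j/2}\sqrt w/\varepsilon\rceil$ steps. For large $C'$ we have $N_j\ge N_0$. Since the steps are nonexpansive, the block errors add, and their sum is at most

$$\sum_jC2^{-j}\sqrt{w(j+1)}\,R/N_j\le\varepsilon R/3 .$$

The total number of steps is $N_{\rm tot}\le C\sqrt w/\varepsilon$. All iterates stay within $C\sqrt wR$ of $x_0$.

*Inner solves.* By (4) and (6), a step in block $j$ minimizes a 1-strongly convex function whose gradient has Lipschitz constant at most $L_j=1+Cw\Lambda/N_j$. After $k$ iterations, Nesterov's method reduces the squared distance to the minimizer by a factor $(1+L_j)e^{-k/\sqrt{L_j}}$ [14, §2.2]. So $O(\sqrt{L_j}\log(L_j/\vartheta))$ queries reduce the distance by a factor $\vartheta\le\frac12$.

Start each solve at the previous computed state. Let $e_n$ be the distance between the computed state and the exact iterate $x_n$ of (5). Nonexpansiveness gives

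$$e_n\le(1+2\vartheta)e_{n-1}+\vartheta\|x_n-x_{n-1}\| .$$

With $\vartheta=c\varepsilon/(N_{\rm tot}\sqrt w)$, we get $e_n\le\varepsilon R/3$ throughout. The number of queries is at most

$$C\sum_{j<J}\bigl(N_j+\sqrt{w\Lambda N_j}\bigr)\log(w\Lambda/\varepsilon),$$

and the geometric sums give (7).

*Tolerance.* The sampler is a finite linear recursion in its states and answers. Its coefficients and the Lipschitz constants of the denoisers are bounded independently of the dimension and the pair. Its exact queries have norm at most a constant times $R$, with the same independence. By induction over the queries, answers of tolerance $\rho\le1$ change the output by at most $C(w,\varepsilon,K,\Lambda,\sigma_0)\rho R$. Choose $\rho$ to make this at most $\varepsilon R$. □

### A.5 Proof of Corollary 1

Use case (C) with $\nu=\mathcal N(0,\Gamma)$, where $\Gamma=\Sigma_{\rm u}-\Sigma_{\rm c}$, and take $\varphi(t)=-\mathcal G(0,t)$. Completing the square in (3) gives

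$$H/w=\max_y\Bigl\{\langle\Gamma^{1/2}y,\xi\rangle-\tfrac12|y|^2-\tfrac12\langle\Gamma^{1/2}y,S_t^{-1}\Gamma^{1/2}y\rangle\Bigr\}.$$

This is nonnegative, jointly convex in $(\xi,1/t)$ and nondecreasing in $t$.

Put $V=Q+H$, a quadratic form in $x$. Here $\Delta G$ is constant in space and $\varphi'=-\frac12\Delta G$, so (10) gives $dV/dt\ge0$ along the flow. Also $d|X|^2/dt=\langle X,\nabla V\rangle=2V$. Hence

$$|X|\le|x_0|,\qquad V\le\frac{|x_0|^2}{2(\sigma_0^2-t)} .$$

Initially $H\le w|x_0|^2/2$, because $\Lambda=1$.

Subdivide the first dyadic block at $\sigma_0(1-2^{-i})$ for $2\le i\le\lceil\log_2w\rceil$. On every resulting block, and on all later dyadic blocks, Proposition 2 holds with $E=C|x_0|^2$. Stop at noise $c\varepsilon$, or at the floor. There are $O(\log(w/\varepsilon))$ blocks, and $N=\lceil C\log w/\varepsilon\rceil$ steps in each give the required accuracy. The inner solves of A.4 cost $C(N+\sqrt{wN})\log(w/\varepsilon)$ queries per block. □

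## B Lower-bound proof

Constants depend only on $\sigma_0$. The parameters $w,\varepsilon,\rho$ are fixed, and $o(1)$ refers to $d\to\infty$.

### B.1 The hard pairs

Let $c_0=1/(500\sigma_0^2)$, and put

$$\delta=\frac{C_1\varepsilon}{\sqrt w},\qquad \ell=\Bigl\lfloor\frac{c_0}{3\delta}\Bigr\rfloor,\qquad n=\lfloor c_1\sqrt{w\delta}\rfloor,\qquad \kappa=\frac{\delta}{4\sqrt n},\qquad k=\ell n .$$

We choose $c_1$ small, then $C_1$ large, and then $w_0$ large. Since $w\delta\ge C_1$ and $\delta\le C_1/\sqrt{w_0}$, both floors are at least one. Thus $k\asymp w^{3/4}\varepsilon^{-1/2}$.

For $1\le i\le\ell$, let $\theta_i=\frac23+c_0+(3i-1)\delta$. The windows $[\theta_i-\delta,\theta_i+\delta]$ lie in $[\frac23+c_0,\frac23+2c_0]$.

Fix a unit vector $e_0$ and put $b=1/(1+w)$. Let $\mu_{\rm u}$ be centered Gaussian, with variance $b$ along $e_0$ and variance $1$ on $e_0^\perp$. Draw a uniformly random orthonormal family $(u_{ij})_{i\le\ell,\,j\le n}$ in $e_0^\perp$, and define

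$$\theta(x)=\frac{\langle e_0,x\rangle}{\sqrt{bd}},\qquad y_{ij}(x)=\frac{\langle u_{ij},x\rangle}{\sqrt d}.$$

Under $\mu_{\rm u}$ these coordinates have law $\mathcal N(0,I/d)$. Let $\mu_{\rm c}\propto e^{-df(\theta,y)}\mu_{\rm u}$, with $f$ as in (8).

We use a standard consequence of integration by parts. If a density on $\mathbb R^p$ has a $\varsigma^{-2}$-strongly convex potential, then its mean squared distance from its mode is at most $p\varsigma^2$.

The function $f$ is continuous, with $f\ge0$ and $f(0)\le2$. For large $d$ the label therefore has prior at least $e^{-3d}$, so $G\ge-3d$. The mode of $\mu_{\rm c}$ has $\frac12(\theta^2+|y|^2)\le f(0)$, so $\mathbb E_{\rm c}\|X_{\rm data}\|^2\le(2+1)^2$. Hypothesis 2 holds with $K=9$ and $\Lambda=1$.

**Posterior modes.** For a query $(x,\sigma)$, let $(\bar\theta,\bar y)$ be the coordinates of $D_{\rm u}(x,\sigma)$. Put $\tau_0=t/(b+t)$ and $\tau=t/(1+t)$. The class posterior of $(\theta,y)$ has mode

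$$(\hat\theta,\hat y)=\arg\min\Bigl\{f(\theta,y)+\frac{(\theta-\bar\theta)^2}{2\tau_0}+\frac{|y-\bar y|^2}{2\tau}\Bigr\}. \tag{14}$$

Let $\tilde D_{\rm c}$ be $D_{\rm u}$ with these $k+1$ coordinates replaced by $(\hat\theta,\hat y)$. In all other directions $D_{\rm c}=D_{\rm u}$, so

$$\|D_{\rm c}-\tilde D_{\rm c}\|\le\min\{\sigma,1\}\sqrt{(k+1)/d}. \tag{15}$$

The optimality conditions for (14) are

$$\hat y=\bar y+\tau\kappa p,\qquad \hat\theta=\check\theta+\frac{2\tau_0}{1+2\tau_0}\sum_{i,j}p_{ij}(\hat\theta-\theta_i),\qquad \check\theta:=\frac{\bar\theta+2\tau_0}{1+2\tau_0}. \tag{16}$$

The multipliers satisfy $p_{ij}\ge0$ and $\sum p_{ij}\le1$. A multiplier is positive only if $\phi_{ij}(\hat\theta,\hat y)\ge0$. Their sum equals one if some $\phi_{ij}(\hat\theta,\hat y)>0$.

### B.2 The flow moves along every hidden direction

**Lemma 4 (Output coordinates).** *For every family $(u_{ij})$, with probability $1-o(1)$ over the seed, $y_{ij}(X(0))\ge\frac12\delta\sqrt n$ for all $i,j$.*

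*Proof.* Let $\tilde X$ solve (1) with $\tilde D_{\rm c}$ in place of $D_{\rm c}$. Start it from the seed with the components along $e_0$ and the $u_{ij}$ removed. The removed part has norm $o(1)$ in probability. Since the exact field is monotone, (15) gives

$$\sup_\sigma\|X-\tilde X\|\le o(1)+(1+w)\sigma_0\sqrt{(k+1)/d}=o(1).$$

Let a dot denote differentiation in $\lambda=-\log\sigma$. Along $\tilde X$, the coordinates of $D_{\rm u}$ start at zero and satisfy

$$\dot{\bar\theta}=\tau_0\bar\theta+\frac{\hat\theta-\bar\theta}{b+t},\qquad \dot{\bar y}=\tau\bar y+\frac{(1+w)\tau\kappa}{1+t}\,p. \tag{17}$$

Each $\bar y_{ij}$ is nonnegative and nondecreasing, and $y_{ij}(\tilde X)=(1+t)\bar y_{ij}$. It suffices to show that each $\bar y_{ij}$ reaches $\frac34\delta\sqrt n$ during the period $\mathcal I=\{\sigma_0^2/2\le t\le\sigma_0^2\}$, which has $\lambda$-length $\frac12\log2$.

Because $\hat y\ge\bar y\ge0$,

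$$p_{ij}>0\quad\Longrightarrow\quad|\hat\theta-\theta_i|\le\delta\ \text{ and }\ \bar y_{ij}\le\delta^2/\kappa. \tag{18}$$

Above the level $\delta^2/\kappa$ we therefore have $\dot{\bar y}_{ij}\le\bar y_{ij}$. Thus $\bar y_{ij}\le2\delta^2/\kappa$ on $\mathcal I$.

*The clock visits every window.* On $\mathcal I$ we have $\frac12\le\tau_0\le1$. By (16) and (18),

$$\hat\theta-\bar\theta=\frac{2\tau_0}{1+2\tau_0}(1-\bar\theta+\zeta),\qquad|\zeta|\le\delta\le\tfrac14 .$$

So $\bar\theta$ and $\check\theta$ are bounded on $\mathcal I$, with bounded derivatives. While $0\le\bar\theta\le\frac12$, we have $\dot{\bar\theta}\ge1/(16\sigma_0^2)$. Hence $\bar\theta$ rises from $0$ to at least $1/(50\sigma_0^2)=10c_0$.

Since $\check\theta=(\bar\theta+2)/3+O(1/w)$, the value $\check\theta$ crosses all of $[\frac23+c_0,\frac23+2c_0]$. For each $i$, the set $\mathcal I_i\subset\mathcal I$ on which $|\check\theta-\theta_i|\le\delta/4$ therefore has length at least $c\delta$.

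*Every window is cleared.* On $\mathcal I_i$, (16) and (18) give $|\hat\theta-\check\theta|\le2\delta/3$. So only window $i$ can have positive multipliers. Then (16) gives $|\hat\theta-\theta_i|\le\delta/4+\frac23|\hat\theta-\theta_i|$, that is, $|\hat\theta-\theta_i|\le3\delta/4$.

Suppose that $\max_j\phi_{ij}(\hat\theta,\hat y)>0$ throughout $\mathcal I_i$. Then $\sum_jp_{ij}=1$ there, and (17) shows that at the end of $\mathcal I$,

$$c\,w\kappa\delta\le\sum_j\bar y_{ij}\le2n\delta^2/\kappa .$$

This says $c\,w\delta\le32n^2\le32c_1^2w\delta$, where $c$ depends only on $\sigma_0$. It is false for small $c_1$.

Thus at some time in $\mathcal I_i$ all the $\phi_{ij}$ of window $i$ are nonpositive. At that time, for every $j$,

$$\kappa\bar y_{ij}\ge\kappa\hat y_{ij}-\kappa^2\ge\delta^2-\tfrac9{16}\delta^2-(3n+1)\kappa^2\ge\tfrac3{16}\delta^2 .$$

Equivalently, $\bar y_{ij}\ge\frac34\delta\sqrt n$. □

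### B.3 A query exposes one direction

For a set $\mathcal K$ of indices, let $f_{\mathcal K}$ be (8) with the inner maximum restricted to $\mathcal K$. In particular $f_\emptyset=(\theta-1)^2$. Define $\tilde D^{\mathcal K}$ from $f_{\mathcal K}$ as $\tilde D_{\rm c}$ was defined from $f$. It depends only on the query and on the $u_{ij}$ with $(i,j)\in\mathcal K$.

**The answers.** Return $D_{\rm u}$ exactly. Call a query *bounded* if $1+\|x\|\le16/\rho^2$. For the class denoiser, return $\tilde D_{\rm c}$ at bounded queries and $\tilde D^\emptyset$ at all others.

At any query, $p_{ij}>0$ implies $(\hat\theta-\theta_i)^2\le\delta^2+\kappa\|x\|$. So (16) gives $\|\tilde D_{\rm c}-\tilde D^\emptyset\|\le2\sqrt{1+\|x\|}$. At unbounded queries this is at most $\rho(1+\|x\|)/2$. By (15), the answers have tolerance $\rho$ when $d$ is large.

**The simulation.** Maintain a set $\mathcal K$ of revealed indices, initially empty, which is an initial segment of each window. Answer unbounded queries with $\tilde D^\emptyset$. At a bounded query, do the following.

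1. Compute the $\theta$-coordinate of the mode (14) for $f_{\mathcal K}$, and let $\theta_i$ be a nearest center.
2. Reveal the first hidden index $(i,j)$ of window $i$, if there is one. Call the resulting set $\mathcal K'$.
3. Answer with $\tilde D^{\mathcal K'}$, and replace $\mathcal K$ by $\mathcal K'$.

**Lemma 5 (Locality).** *If $|\bar y_{i'j'}|\le\kappa/2$ for all $(i',j')\notin\mathcal K$, then $\tilde D^{\mathcal K'}=\tilde D_{\rm c}$.*

*Proof.* Let $(\theta',y')$ be the mode for $f_{\mathcal K'}$. Outside $\mathcal K'$ we have $y'=\bar y$. A newly revealed coordinate has $-\kappa/2\le y'_{ij}\le3\kappa/2$, by (16).

We first show that $\theta_i$ is a nearest center to $\theta'$. If nothing was revealed, or if $\phi_{ij}(\theta',y')<0$, then $f_{\mathcal K'}=f_{\mathcal K}$ near this mode. By convexity the mode has not moved. If instead $\phi_{ij}(\theta',y')\ge0$, then $|\theta'-\theta_i|\le\delta$.

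Every other center is thus at least $3\delta/2$ from $\theta'$. So every hidden piece of another window is negative at $(\theta',y')$. A hidden piece $j'>j$ of window $i$ satisfies

$$\phi_{ij'}-\phi_{ij}\le-3\kappa^2+\kappa\bigl(\tfrac32\kappa+\tfrac12\kappa\bigr)<0 .$$

Hence $f=f_{\mathcal K'}$ at $(\theta',y')$. Since $f\ge f_{\mathcal K'}$ everywhere, this point also solves (14) for $f$. □

### B.4 Proof of Theorem 3

Run a sampler with at most $k/2$ queries against the simulation. Its next query, and the choice of the next index to reveal, depend only on its random bits and the vectors revealed so far. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-k$. At a query $x$, each hidden coordinate therefore has

$$\mathbb E\,\bar y_{ij}^2\le\|x\|^2/(d-k).$$

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ Lemma 5 applies at every bounded query. On that event the simulated run equals the run against the actual answers.

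By Theorem 2 and Lemma 4, there is $R_1$, independent of $d$, such that with probability $1-o(1)$ the exact output lies in

$$\mathcal S=\bigl\{x:\ \|x\|\le R_1,\ \ y_{ij}(x)\ge\tfrac12\delta\sqrt n\ \text{ for all }i,j\bigr\}.$$

Let $\hat x$ be the sampler's output. If $\|\hat x\|>R_1+2$, its distance from $\mathcal S$ exceeds $2\varepsilon$. Otherwise the same second-moment bound shows that, outside an event of probability $o(1)$, all its hidden coordinates are at most $\frac14\delta\sqrt n$. At least $k/2$ coordinates are still hidden, so

$$\operatorname{dist}(\hat x,\mathcal S)^2\ge\frac k2\cdot\frac{\delta^2n}{16}=\frac{\ell n^2\delta^2}{32}\ge\frac{c_0c_1^2}{768}\,w\delta^2=\frac{c_0c_1^2C_1^2}{768}\,\varepsilon^2>4\varepsilon^2$$

for large $C_1$.

Take $d$ large and average over the hidden family. For some fixed family, the sampler's output is more than $2\varepsilon$ from $\mathcal S$ with probability at least $0.9$, while $X(0)\in\mathcal S$ with probability at least $0.9$. Every coupling of the two laws then has expected distance at least $1.6\,\varepsilon$. Since $k\asymp w^{3/4}\varepsilon^{-1/2}$, the theorem follows. □
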